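# Semi-supervised fairness auditing with many strata: sharp thresholds for root-$n$ inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao and Gronsbell (2025) proved that a semi-supervised estimator of the performance gap between two groups is asymptotically linear and normal. We extend this result to audits that compare the groups within $K$ strata of arbitrary unknown sizes, and we determine exactly how fast $K$ may grow. With $n$ labeled and $N\ge0$ unlabeled observations, the expansion can hold uniformly if and only if $K=o(K^*)$. For predictive values, accuracy and the Brier score, $K^*=(n+N)\log n/\sqrt n$. For true and false positive rates and the F1 score, $K^*$ is the smaller of this quantity and $\sqrt{n/\log n}\,\exp(\sqrt{2\tau\log n})$, where $\tau$ is an explicit function of the bounds on prevalence. Unlabeled data can therefore support arbitrarily many strata for the first four metrics, but only $n^{1/2+o(1)}$ for the other three. We also obtain the minimax estimation error up to constant factors.

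**Keywords:** Group fairness; Minimax estimation; Polynomial approximation; Semi-supervised inference

## 1 Introduction

A clinical prediction model may perform differently in two protected groups because the groups attend different hospitals or have different case mixes. Pooling can also hide gaps that are present within hospitals. An auditor may therefore compare the groups within strata and average the results. Outcome labels are expensive, so many strata will contain few labels or none. Unlabeled records are usually plentiful.

Gao and Gronsbell (2025) developed a semi-supervised (SS) audit, Infairness, for seven performance metrics. Their main theorem gives the influence function and normal limit of the estimated disparity. It concerns two groups with fixed positive proportions, a regular imputation model of fixed dimension, and $n/N\to0$. It cannot simply be applied to each stratum. If $K$ strata each have probability $1/n$, those without any label have expected total mass of order $K/n$, which matters once $K$ reaches $\sqrt n$.

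We construct an estimator that retains the Infairness influence function with no lower bound on the stratum probabilities and no condition on $n/N$. The case $K=1$ recovers the expansion of Gao and Gronsbell. We then show that no estimator can accommodate more strata than ours.

The answer separates metrics that behave alike when $K=1$. If the denominator of the metric does not involve the outcome, the minimax error is of order
$$
\frac1{\sqrt n}+\frac{K}{(n+N)\log n},
$$
truncated at one. If the denominator involves the outcome and $2\le K\le n$, there is an additional term
$$
\frac Kn\sqrt{\log K}\,\exp\big(-2\sqrt{\tau\log K}\big),
$$
which no amount of unlabeled data removes.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 describes the estimator, Section 5 states the results, and Section 6 discusses their scope. The Supplementary Material gives the full construction and all proofs.

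## 2 Related literature

### 2.1 Missing data and SS inference

Efficiency gains from unlabeled data are well understood for means and for overall classifier performance (Gronsbell and Cai, 2018; Zhang et al., 2019; Angelopoulos et al., 2023; Lee and Kim, 2026). Our estimator has the augmented weighting form of Robins et al. (1994). It uses cross-fitting (Chernozhukov et al., 2018), with separate subsamples for different nuisance parameters as in Newey and Robins (2018).

A stratum-adjusted disparity resembles an average treatment effect, whose SS estimation was studied by Cheng et al. (2021). General cross-fitting theory requires a product of two nuisance errors to be $o(n^{-1/2})$. With cell frequencies as estimates, the usual error bounds ensure this for the true positive rate when $K=o(\sqrt n)$. For accuracy with $n\le N\le n^2$, they ensure it when $K=o(\sqrt N)$. Our thresholds exceed both.

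### 2.2 Functionals of large discrete distributions

The closest minimax analysis we know is that of Zeng et al. (2024), for treatment effects with a $K$-valued confounder. They bound the error of standard supervised estimators by $n^{-1/2}+K/n$ and prove a lower bound of order $n^{-1/2}+K/(n\log n)$. They also examine gains from knowledge of the covariate distribution.

Logarithmic gains from polynomial approximation are familiar in entropy, support size and divergence estimation (Jiao et al., 2015; Wu and Yang, 2016, 2019; Han et al., 2020). Our term $K/\{(n+N)\log n\}$ is of this kind, and our correction for small counts follows that literature. We also use moment-matching priors (Lepski et al., 1999; Cai and Low, 2011) and Richardson iteration with Chebyshev step sizes (Young, 1953). Estimating the terms of an expanded reciprocal without bias is an idea shared with higher-order influence functions (Robins et al., 2008). Our contributions are the exact order of the additional term for label-dependent denominators, the joint dependence on $(n,N,K)$, and asymptotic linearity up to the threshold.

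### 2.3 Group fairness methods

Conditional fairness criteria appear in Corbett-Davies et al. (2017), and covariate-adjusted accuracy measures in Janes and Pepe (2009). Lum et al. (2022), Cherian and Candès (2024) and Tang et al. (2026) treat multiple groups using labeled data. Gao and Gronsbell (2025) leave SS inference with more than two groups to future work. We study an average contrast among $2K$ intersectional groups.

## 3 Preliminaries

### 3.1 Problem set-up

Let $Y\in\{0,1\}$ be the outcome, $S\in[0,1]$ the prediction of a fixed model, and $D=I(S\ge c_0)$ its classification, where $c_0\in(0,1)$. Let $A\in\{0,1\}$ be the protected attribute, $Z\in\{1,\dots,K\}$ the stratum, and $\mathbf W$ any further covariates. There are $\bar N=n+N$ independent copies of $(Y,S,\mathbf W,A,Z)$, and $Y$ is observed only in the first $n$.

Write $p_z=P(Z=z)$, $\rho_{az}=P(A=a\mid Z=z)$ and $\mu^U_{az}=\mathbb E(U\mid A=a,Z=z)$. Fix a known $\kappa\in(0,1/4]$.

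**Condition 1.** Whenever $p_z>0$, the numbers $\rho_{az}$, $\mu^Y_{az}$ and $\mu^D_{az}$ belong to $[\kappa,1-\kappa]$ for $a=0,1$.

Let $\mathcal P_K$ be the class of distributions satisfying Condition 1. The $p_z$ are unrestricted. Throughout, $c$ and $C$ are positive constants depending only on $\kappa$, and $n$ exceeds such a constant.

### 3.2 Parameter of interest

Each metric in Table 1 has the form $\mathcal M_{az}=\mu^U_{az}/\mu^V_{az}$ with $0\le U\le V\le1$. The target is
$$
\Delta=\sum_{z=1}^Kp_z(\mathcal M_{0z}-\mathcal M_{1z}).
$$
For $K=1$ this is the disparity studied by Gao and Gronsbell.

**Table 1. Metrics as ratios.** The variable $B$ does not involve $Y$, and Condition 1 implies $r\le\mu^V_{az}/\mu^B_{az}\le1$.

| Metric | $U$ | $V$ | $B$ | $r$ |
|---|---|---|---|---|
| True positive rate (TPR) | $DY$ | $Y$ | $1-\kappa$ | $\kappa/(1-\kappa)$ |
| False positive rate (FPR) | $D(1-Y)$ | $1-Y$ | $1-\kappa$ | $\kappa/(1-\kappa)$ |
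| F1 score | $DY$ | $(D+Y)/2$ | $(D+1-\kappa)/2$ | $2\kappa$ |
| Positive predictive value | $DY$ | $D$ | $V$ | $1$ |
| Negative predictive value | $(1-D)(1-Y)$ | $1-D$ | $V$ | $1$ |
| Accuracy | $1-(Y-D)^2$ | $1$ | $V$ | $1$ |
| Brier score | $(Y-S)^2$ | $1$ | $V$ | $1$ |

Define
$$
\tau=\log\frac{1+\sqrt r}{1-\sqrt r},\qquad \Lambda=1+\log K,\qquad \gamma_K=\sqrt\Lambda\,e^{-2\sqrt{\tau\Lambda}}.
$$
The first three metrics have *label-dependent* denominators and $\tau<\infty$. The last four have *label-free* denominators, and for them $\tau=\infty$ and $\gamma_K=0$.

## 4 Methods

### 4.1 Review of the Infairness influence function

Let $m(S,\mathbf W,A,Z)\in[0,1]$ be any imputation of $Y$. Since $Y$ is binary, $U$ and $V$ can be written as affine functions of $Y$. Let $U^m$ and $V^m$ be these affine functions evaluated at $m$. Put $\theta_{az}=\mathcal M_{az}$ and $w_{az}=(\rho_{az}\mu^V_{az})^{-1}$, and define
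$$
\begin{aligned}
\zeta&=\sum_{a=0}^1(-1)^aI(A=a)\,w_{aZ}\{(U-U^m)-\theta_{aZ}(V-V^m)\},\\
\chi&=\sum_{a=0}^1(-1)^a\big\{\theta_{aZ}+I(A=a)\,w_{aZ}(U^m-\theta_{aZ}V^m)\big\}.
\end{aligned}\tag{1}
$$
Both variables are bounded by $C$, and $\mathbb E(\zeta+\chi)=\Delta$.

The variable $\zeta$ is the influence function in Theorem 1 of Gao and Gronsbell, evaluated within the observation's stratum. For the TPR, for example,
$$
\zeta=(-1)^A\rho_{AZ}^{-1}(\mu^Y_{AZ})^{-1}(Y-m)(D-\mathrm{TPR}_{AZ}).
$$

### 4.2 Proposed estimator

Assume that $n$ and $N$ are even. Otherwise discard one observation from the relevant sample, which changes the averages in (5) below by $O(1/n)$. Divide the data into two halves, each with $n/2$ labeled and $N/2$ unlabeled observations.

From each half, compute an imputation $\hat m\in[0,1]$ by any method, together with the estimates $\hat\theta_{az}\in[0,1]$ and $\hat w_{az}$ of Section S1. Substitute these into (1) for the observations in the other half, and set
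$$
\hat\Delta=\frac1n\sum_{i=1}^n\hat\zeta_i+\frac1{\bar N}\sum_{i=1}^{\bar N}\hat\chi_i .
$$

#### 4.2.1 Weighting strategy

The weight is $w_{az}=p_z/v$, where $v=\mathbb E\{VI(A=a,Z=z)\}$. In a rare stratum it cannot be estimated accurately. Its noise averages out across strata, however, so the main task is to reduce its bias. We use two devices.

The first estimates the reciprocal of a Poisson mean. Write $\sin^2(\sqrt t)/t=\sum_{j\ge0}c_jt^j$, where $c_j=2(-4)^j/(2j+2)!$. For $J>0$ define
$$
g_J(k)=\frac1{k+1}-c_{k+1}J^{k+1}k!,\qquad k=0,1,\dots\tag{2}
$$
If $V$ is label-free, applying $g_J$ to an unlabeled count suffices.

If $V$ depends on $Y$, the unlabeled data only locate $v$ in an interval $[rb,b]$. We then take unbiased estimates $\hat v_j$ of $v$ from labeled data and step sizes $h_j$ from unlabeled data, and form
$$
G=\sum_{k=1}^Lh_k\prod_{j<k}(1-h_j\hat v_j).\tag{3}
$$
When all these variables are independent, telescoping gives
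$$
1-v\,\mathbb EG=\prod_{j=1}^L(1-v\,\mathbb Eh_j).\tag{4}
$$
Chebyshev step sizes make (4) of order $e^{-\tau L}$. The variance increases with $L$, especially in rare strata, so we use the unlabeled data to select $L$ separately in each cell.

## 5 Asymptotic results

The proofs are in Section S2. Let
$$
R=\frac K{\bar N\log n}+\frac{K\gamma_K}n .
$$
For a fixed imputation $m$, let $e_n$ be the larger of the two values of $\mathbb E\|\hat m-m\|^2_{L_2(P)}$ from the two halves.

**Theorem 1 (Influence function of $\hat\Delta$).** *Let $N\ge0$ and $K\ge1$, with $K\le n$ if $\tau<\infty$. For every $P\in\mathcal P_K$ and every $m$,*
$$
\hat\Delta-\Delta=\frac1n\sum_{i=1}^n(\zeta_i-\mathbb E\zeta)+\frac1{\bar N}\sum_{i=1}^{\bar N}(\chi_i-\mathbb E\chi)+\mathrm{Rem},\tag{5}
$$
*where*
$$
\mathbb E(\mathrm{Rem}^2)\le C\big(R^2+n^{-5/4}+e_n/n\big).
$$

To recover the earlier result, take $K=1$ and $n/N\to0$, and fit the working model of Gao and Gronsbell. Under their conditions the fitted coefficients are consistent (their Lemma 3), so $e_n\to0$ for the limiting imputation $m$. Their basis contains $1$, $S$ and $D$, which gives $\mathbb E\zeta=0$. The second average in (5) is $o_p(n^{-1/2})$. Thus (5) becomes their expansion, and $\hat\Delta$ is asymptotically equivalent to Infairness.

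**Theorem 2 (Minimax error).** *For $N$ and $K$ as in Theorem 1 and each metric in Table 1,*
$$
c\min\{1,n^{-1/2}+R\}\le\inf_{\tilde\Delta}\sup_{P\in\mathcal P_K}\big\{\mathbb E(\tilde\Delta-\Delta)^2\big\}^{1/2}\le C\min\{1,n^{-1/2}+R\}.
$$
*The lower bounds from the terms $n^{-1/2}$ and $K\gamma_K/n$ hold even if the estimator is given the law of $(S,\mathbf W,A,Z)$.*

Now let $K$ and $N$ vary arbitrarily with $n$, and define
$$
K^*=\begin{cases}\dfrac{\bar N\log n}{\sqrt n},&\tau=\infty,\\[3mm]
\min\left\{\dfrac{\bar N\log n}{\sqrt n},\ \sqrt{\dfrac n{\log n}}\;e^{\sqrt{2\tau\log n}}\right\},&\tau<\infty.\end{cases}
$$
The linear part of (5) has variance $\sigma^2/n$, where
$$
\sigma^2=\mathrm{Var}\{\zeta+(n/\bar N)\chi\}+(nN/\bar N^2)\,\mathrm{Var}(\chi).
$$
Define $\hat\sigma^2$ by substituting $\hat\zeta_i,\hat\chi_i$ and taking sample variances, over the labeled data for the first term and over all data for the second.

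**Corollary 1 (Sharp threshold for the number of strata).**

*(a) Suppose $K=o(K^*)$ and $e_n\to0$ along a sequence of distributions in $\mathcal P_K$. Then $\sqrt n\,\mathrm{Rem}\to0$ in $L_2$. If also $\liminf\sigma^2>0$, then $\sqrt n(\hat\Delta-\Delta)/\hat\sigma$ converges in distribution to $N(0,1)$. When $\hat m=m$, the convergence of the remainder is uniform over $\mathcal P_K$.*

*(b) Suppose $K\ne o(K^*)$. Whatever the choice of $m$, no estimator satisfies (5) with $\mathrm{Rem}=o_p(n^{-1/2})$ uniformly over $\mathcal P_K$.*

*(c) The minimax error is $O(n^{-1/2})$ if and only if $K=O(K^*)$.*

Without unlabeled data, all seven metrics have a threshold of order $\sqrt n\log n$. With $N=n^2$, the threshold for accuracy has order $n^{3/2}\log n$, so most strata may have no labels. For the TPR, the order of the threshold stops increasing once $\bar N$ reaches $n(\log n)^{-3/2}e^{\sqrt{2\tau\log n}}$.

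## 6 Discussion

With one stratum, unlabeled data improve a variance constant. With many strata, they determine whether root-$n$ inference is possible, and their value depends on the denominator of the metric. The proof of Theorem 1 proceeds cell by cell, so it also applies when $(-1)^a$ is replaced by any known coefficients in $[-1,1]$ indexed by $(a,z)$.

The results have several limits. First, the lower bounds concern the worst case over stratum probabilities. They do not rule out more strata under additional structure, such as equal sizes. Second, for label-dependent denominators we determine the minimax error only for $K\le n$, although Corollary 1 covers every $K$. Third, the estimator for those metrics uses $\kappa$. Its tuning constants were chosen for the proofs, and we have not studied it numerically. Finally, nonlinear summaries such as the variance or range of the group-specific metrics require a separate analysis.

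# Supplementary Material

## S1 Implementation Details

### S1.1 Sample splitting

Put $\ell=\log n$, $J=\ell/20$ and $n'=n/30$. Let $N'=\bar N/30$ if $\tau=\infty$, and $N'=\min\{\bar N,n\exp(\ell^{2/3})\}/30$ otherwise.

Reserve $\lfloor n/5\rfloor$ labeled observations of the training half. Treat the others, of which there are at least $\bar N/5$, as unlabeled. Form three disjoint labeled blocks with $\mathrm{Poisson}(n')$ sizes and three disjoint unlabeled blocks with $\mathrm{Poisson}(N')$ sizes, all six sizes being independent. If the observations run out, set every $\hat w_{az}$ and $\hat\theta_{az}$ to zero. This event has probability at most $2e^{-cn}$.

Fix a cell $(a,z)$ and drop its subscripts. The *$V$-count* of a block is the number of its observations in the cell that remain when each is kept independently with probability $V$. The $B$-count is defined in the same way.

Let $\hat\theta=\sum U/\sum V$, with sums over the cell in the first labeled block and $0/0=0$. Let $N'\hat p$ be the number of observations with $Z=z$ in the first unlabeled block.

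### S1.2 Label-free denominators

Let $X$ be the $V$-count of the second unlabeled block, and set $\hat w=\hat pN'g_J(X)$.

### S1.3 Label-dependent denominators

Let $X_0$ be the $V$-count of the second labeled block, and $N'\hat b$ the $B$-count of the second unlabeled block. Set
$$
\hat w=\hat p\left\{\frac{n'}{X_0+1}+I(X_0=0)\,G\right\},
$$
with $G$ as in (3). To obtain the $\hat v_j$, allocate the units in the $V$-count of the third labeled block uniformly at random among $L$ bins, and multiply the bin counts by $L/n'$. The degree and step sizes depend on $\hat b$ as follows.

**Small cells: $N'\hat b\le\ell^4$.** Take $L=\lceil(10/r)\log\ell\rceil$. Assign each unit in the $B$-count of the third unlabeled block to bin $j\le L$ with probability $1/(2j^2)$, discarding unassigned units. With bin counts $X'_j$, set
$$
h_j=N_j\,g_{J_j}(X'_j),\qquad N_j=\frac{N'}{2j^2},\qquad J_j=\frac J{2j^2}.
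$$

**Large cells: $N'\hat b>\ell^4$.** Put $H=\exp(\Lambda-4\sqrt{\tau\Lambda})$ and $L_{\max}=\lceil2\sqrt{\Lambda/\tau}\rceil$. Let $L$ be the largest integer in $\{1,\dots,L_{\max}\}$ such that
$$
(8/r)^{2L}\max\{1,L/(n'\hat b)\}^L\le H.\tag{S1}
$$
If there is none, take $L=0$ and $G=0$. Otherwise let $y_1,\dots,y_L$ be the zeros of the degree-$L$ Chebyshev polynomial of the first kind, transferred to $[r(1-1/\ell),\,1+1/\ell]$. Set $h_j=1/(\hat by_j)$.

## S2 Asymptotic Analysis

### S2.1 Properties of the nuisance estimators

In this subsection, imagine that further independent observations are supplied if the training half runs out. Section S2.2 removes this convention. By Poisson splitting, the pairs $(\hat w_{az},\hat\theta_{az})$ are independent across $z$, and the two members of each pair are independent. Given $\hat b$, the variables $\hat p$, $X_0$, $h_j$ and $\hat v_j$ are mutually independent.

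For a cell with $p=p_z>0$, put $v=\mathbb E\{VI(A=a,Z=z)\}$ and $b=\mathbb E\{BI(A=a,Z=z)\}$. Condition 1 gives
$$
\kappa^2p\le v\le b\le p,\qquad r\le v/b\le1,\qquad w=p/v.
$$
We use these relations repeatedly, together with $\mathbb E\hat p^2=p^2+p/N'$ and $\mathrm{Var}(\hat v_j\mid\hat b)=Lv/n'$.

**Lemma 1.** *Let $X\sim\mathrm{Poisson}(x)$, where $x>0$, and let $J>0$ be arbitrary.*

*(a) $0\le1-x\,\mathbb Eg_J(X)\le\min\{1,(Jx)^{-1}\}$.*

*(b) $|g_J(k)-(k+1)^{-1}|\le e^J(k+1)^{-2}$.*

*(c) $\mathbb E(X+1)^{-j}\le\min(1,j!\,x^{-j})$ for integers $j\ge1$, and $\mathbb E\{x/(X+1)-1\}^2\le C/x$.*

*Proof.* Summing (2) against the Poisson probabilities gives
$$
1-x\,\mathbb Eg_J(X)=e^{-x}\,\frac{\sin^2\sqrt{Jx}}{Jx},
$$
which proves (a).

For (b), put $j=k+1$. Since $(2j+1)!\ge4^j(j!)^2$,
$$
|c_j|J^j(j-1)!\le\frac{J^j}{j!\,j(j+1)}\le\frac{e^J}{j^2}.
$$

For (c), use $(X+1)^{-j}\le j!/\{(X+1)\cdots(X+j)\}$, whose right side has mean at most $j!\,x^{-j}$. The last expectation in (c) is at most one when $x\le1$. When $x>1$, Cauchy–Schwarz bounds it by $\{\mathbb E(X+1-x)^4\cdot24x^{-4}\}^{1/2}\le C/x$. ∎

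**Lemma 2.** *In every cell, $\mathbb E(\hat\theta-\theta)^2\le C/(np)$.*

*Proof.* Since $|U-\theta V|\le V\le1$, the Poisson sum $\sum(U-\theta V)$ has mean zero and variance at most $n'v$. The sum $\sum V$ has mean $n'v$ and variance at most $n'v$. The event $\{\sum V\ge n'v/2\}$ therefore contributes at most $4/(n'v)$ to the mean squared error. Its complement has probability at most $4/(n'v)$, and $|\hat\theta-\theta|\le1$. ∎

**Lemma 3.** *Under the assumptions of Theorem 1, in every cell,*
$$
v\,|\mathbb E\hat w-w|\le\frac{CR}K,\qquad
p\,\mathbb E(\hat w-w)^2\le\begin{cases}Cn^{1/4}/\bar N,&\tau=\infty,\\ C(n^{1/4}+K\gamma_K^2)/n,&\tau<\infty.\end{cases}
$$

*Proof.* Suppose $X\sim\mathrm{Poisson}(tv)$ is independent of $\hat p$, with $0<t\le N'$. Lemma 1(c) gives
$$
\mathbb E\left(\frac{\hat p\,t}{X+1}-w\right)^2
=\frac p{N'}\,\mathbb E\frac{t^2}{(X+1)^2}+w^2\,\mathbb E\left(\frac{tv}{X+1}-1\right)^2\le\frac C{tp}.\tag{S2}
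$$

**Label-free denominators.** Put $x=N'v$. By Lemma 1(a),
$$
v|\mathbb E\hat w-w|\le p/(Jx)\le C/(\bar N\ell).
$$
By (S2) and Lemma 1(b,c),
$$
\mathbb E(\hat w-w)^2\le C/x+Ce^{2J}(x^2+x)\min(1,x^{-4})\le Cn^{1/10}/x.
$$
Both claims follow.

**Label-dependent denominators.** Write $\mathbb E'$ for expectation given $\hat b$. By (4),
$$
v(w-\mathbb E'\hat w)=pe^{-n'v}(1-v\,\mathbb E'G)=pe^{-n'v}\prod_{j=1}^L(1-v\,\mathbb E'h_j).\tag{S3}
$$
By (S2) with $t=n'$,
$$
p\,\mathbb E'(\hat w-w)^2\le C/n+2p(p^2+p/N')e^{-n'v}\,\mathbb E'G^2.\tag{S4}
$$

Call $\hat b$ *good* if either

- $N'\hat b\le\ell^4$ and $N'b\le2\ell^4$, or
- $N'\hat b>\ell^4$ and $|b/\hat b-1|\le1/\ell$.

Poisson tail bounds show that $\hat b$ is good except with probability $Ce^{-c\ell^2}$. Indeed, if $N'b\le\ell^4/2$, failure requires $N'\hat b>\ell^4$. Otherwise it requires $|\hat b/b-1|>1/(2\ell)$.

*Step 1: small cells.* By Lemma 1(a),
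$$
v\,\mathbb E'h_j=(v/b)(1-\varrho_j),\qquad 0\le\varrho_j\le\min\{1,4j^4/(JN'b)\}.
$$
Every factor of the product in (S3) thus lies in $[0,1]$, and it is at most $1-r/2$ when $8j^4\le JN'b$. The product is at most
$$
\exp\left[-\frac r2\min\big\{L,\lfloor(JN'b/8)^{1/4}\rfloor\big\}\right]\le\ell^{-5}+\frac C{JN'b}.
$$
For good $\hat b$, (S3) is therefore at most $C/(N'\ell)$. Since $K\le n$, we have $\exp(-\ell^{2/3})\le C\gamma_K$, and hence $1/(N'\ell)\le CR/K$.

Lemma 1(b,c) gives $\mathbb E'h_j^2\le8e^{2J_j}\min(N'^2,b^{-2})$. It follows that
$$
\mathbb E'(1-h_j\hat v_j)^2\le2+2(\mathbb E'h_j^2)(v^2+Lv/n')\le Ce^{2J_j}LN'/n'.
$$
Now $\sum_jJ_j\le J$, $L\le C\log\ell$ and $N'/n'\le\exp(\ell^{2/3})$. Independence and Minkowski's inequality yield
$$
\mathbb E'G^2\le8L^2N'^2e^{2J}(CLN'/n')^L\le Cn^{9/4},
$$
whether or not $\hat b$ is good. Also $p(p^2+p/N')e^{-n'v}\le Cn^{-3}$. Thus (S4) is at most $Cn^{1/4}/n$.

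*Step 2: variance in large cells with good $\hat b$.* Here $h_j\le2/(r\hat b)$ and $h_jv\le3/r$, so
$$
\mathbb E'(1-h_j\hat v_j)^2=(1-h_jv)^2+h_j^2Lv/n'\le(4/r)^2\max\{1,L/(n'\hat b)\}.
$$
Minkowski's inequality, $L\le2^L$ and (S1) give $\mathbb E'G^2\le H/\hat b^2$. Since $p^2+p/N'\le C\hat b^2$ and $pe^{-n'v}\le C/n$, (S4) is at most $C(1+H)/n$. Finally, $H\le eK\gamma_K^2$.

*Step 3: bias in large cells with good $\hat b$.* The point $v/\hat b$ belongs to $[y_-,y_+]=[r(1-1/\ell),\,1+1/\ell]$. With $T_L$ the Chebyshev polynomial,
$$
\prod_{j=1}^L(1-y/y_j)=\frac{T_L\{(y_++y_--2y)/(y_+-y_-)\}}{\cosh(L\tau')},\qquad
\tau'=\log\frac{\sqrt{y_+}+\sqrt{y_-}}{\sqrt{y_+}-\sqrt{y_-}}.
$$
The numerator is at most one in absolute value on $[y_-,y_+]$. Moreover, $\tau'\ge\tau-C/\ell$ and $L\le C\sqrt\ell$. The absolute value of (S3) is therefore at most
$$
Cpe^{-n'v}e^{-\tau L}.\tag{S5}
$$

Choose a constant $K_0$ such that $(8/r)^{2L_{\max}}\le H$ for all $K\ge K_0$. If $K<K_0$ or $L=L_{\max}$, then (S5) is at most $C\gamma_K/n$, because $pe^{-n'v}\le C/n$.

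In the remaining case, the integer $j=L+1\le L_{\max}$ violates (S1). By the choice of $K_0$, this forces $n'\hat b<(8/r)^2jH^{-1/j}$. Since $p\le C\hat b$, (S5) is at most
$$
\frac{Cj}n\exp\left(-\frac{\log H}j-\tau j\right)\le\frac{C\sqrt\Lambda}n\,e^{-2\sqrt{\tau\log H}}\le\frac{C\gamma_K}n.
$$
The last inequality uses $\sqrt\Lambda-\sqrt{\log H}\le(\Lambda-\log H)/\sqrt\Lambda=4\sqrt\tau$.

*Step 4: $\hat b$ not good.* In a large cell we always have $h_j\le CN'\le Cn^2$ and $L\le C\sqrt\ell$, so $\mathbb E'G^2\le\exp(C\ell^{3/2})$. Step 1 gives this bound in small cells too. The event therefore contributes at most $C\exp(C\ell^{3/2}-c\ell^2)\le Cn^{-3}$ to the expected absolute values of (S3) and (S4). This is within the claimed bounds, and averaging over $\hat b$ completes the proof. ∎

### S2.2 Proof of Theorem 1

Since $\mathbb E(\zeta+\chi)=\Delta$,
$$
\mathrm{Rem}=\frac1n\sum_{i\le n}(\hat\zeta_i-\zeta_i)+\frac1{\bar N}\sum_{i\le\bar N}(\hat\chi_i-\chi_i).
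$$
This is the average of the corresponding expressions for the two evaluation halves, so it suffices to bound one of them. If the training observations run out, that expression is bounded by $C$. Otherwise it agrees with its version under the convention of Section S2.1. We may thus adopt that convention at a cost of $Ce^{-cn}$ in mean square.

We first record that
$$
\frac{Kn^{1/4}}{n\bar N}\le R^2+\ell^2n^{-3/2},\qquad
\frac{Kn^{1/4}}{n^2}\le R^2+\gamma_K^{-2}n^{-3/2}\quad(\tau<\infty).\tag{S6}
$$
Both follow from $xy\le x^2+y^2$. In each, the final term is at most $Cn^{-5/4}$; for the second this uses $K\le n$. Lemma 3 then gives, for each $a$,
$$
\frac1n\sum_zp_z\,\mathbb E(\hat w_{az}-w_{az})^2\le C(R^2+n^{-5/4}).\tag{S7}
$$

**Conditional mean.** Condition on the training data and the auxiliary randomness. The imputation cancels from $\hat\zeta+\hat\chi$, so the conditional mean of the expression is $T_0-T_1$, where now
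$$
T_a=\sum_zv_{az}(\hat w_{az}-w_{az})(\theta_{az}-\hat\theta_{az}).
$$
Independence within each pair and Lemma 3 give $|\mathbb ET_a|\le CR$. Independence across strata and Lemma 2 give
$$
\mathrm{Var}(T_a)\le\sum_zp_z^2\,\mathbb E(\hat w_{az}-w_{az})^2\,\mathbb E(\hat\theta_{az}-\theta_{az})^2
\le\frac Cn\sum_zp_z\,\mathbb E(\hat w_{az}-w_{az})^2,
$$
which is controlled by (S7).

**Conditional variance.** The expected conditional variance is at most a constant times
$$
n^{-1}\mathbb E(\hat\zeta-\zeta)^2+\bar N^{-1}\mathbb E(\hat\chi-\chi)^2.\tag{S8}
$$
Because $w_{az}\le\kappa^{-2}$ and $\hat\theta_{az}\in[0,1]$, both $|\hat\zeta-\zeta|$ and $|\hat\chi-\chi|$ are at most
$$
C|\hat m-m|+C\sum_a\big(|\hat w_{aZ}-w_{aZ}|+|\hat\theta_{aZ}-\theta_{aZ}|\big).
$$
When $\tau=\infty$, we have $V=V^m=V^{\hat m}$, and the $\hat\theta$ term is absent from the bound for $\hat\zeta-\zeta$.

Lemma 2 gives $\sum_zp_z\mathbb E(\hat\theta_{az}-\theta_{az})^2\le CK/n$. The $\hat\theta$ terms therefore contribute at most $CK/(n\bar N)$ to (S8) if $\tau=\infty$, and at most $CK/n^2$ otherwise. By (S6) and (S7), (S8) is at most $C(R^2+n^{-5/4}+e_n/n)$. Adding the bounds for the conditional mean and variance proves the theorem. ∎

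### S2.3 Lower bounds

In all constructions $S=D$ and $\mathbf W$ is constant. Say that a gap $d>0$ is *hidden* if there are priors $\Pi_0,\Pi_1$ on $\mathcal P_K$ and numbers $\delta_0,\delta_1$ with $|\delta_1-\delta_0|\ge d$ such that, as $\min(n,K)\to\infty$ and uniformly in $N$:

1. the total variation distance between the two mixture laws of the data tends to zero;
2. $(\Delta-\delta_j)/|\delta_1-\delta_0|\to0$ in probability under $\Pi_j$, for $j=0,1$.

**Lemma 4.** *If $\tau<\infty$ and $K\le n$, a gap $cK\gamma_K/n$ is hidden. The priors can be chosen so that the law of $(S,\mathbf W,A,Z)$ is fixed.*

*Proof.* Put $L=\lceil\sqrt{\Lambda/\tau}\rceil$ and $p=LK^{-1/L}/(2en)$. Give the first $K-1$ strata probability $p$ each, and the last stratum the remaining mass. This is possible for large $K$, because $K\le n$ and $LK^{-1/L}\to0$. Let $A\sim\mathrm{Bernoulli}(1/2)$, $D\sim\mathrm{Bernoulli}(\kappa)$ and $Z$ be independent.

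For $\eta\in[\kappa,1-\kappa]$, consider the law of $(D,Y)$ specified by
$$
P(D=1)=\kappa,\qquad P(Y=1)=\eta,\qquad P(D=1,Y=1)=\kappa\eta+\kappa^2/2.
$$
Its four probabilities are positive and affine in $\eta$, and
$$
\mathrm{TPR}=\kappa+\frac{\kappa^2}{2\eta},\qquad
\mathrm{FPR}=\kappa-\frac{\kappa^2}{2(1-\eta)},\qquad
\mathrm{F1}=2\kappa-\frac{\kappa^2}{\kappa+\eta}.
$$
In each case $y=\mu^V/\mu^B$ is an affine function of $\eta$ with range exactly $[r,1]$. The metric is a constant plus a nonzero multiple of $1/y$.

Use $\eta=1/2$ in group 1 and in the last stratum. In the other cells, independently draw
$$
y=\frac{1+r}2+\frac{1-r}2\cos\phi,
$$
where $\phi\in[0,2\pi]$ has density $\{1+(-1)^j\cos(L\phi)\}/(2\pi)$ under $\Pi_j$.

The two laws of $y$ have equal moments of every degree below $L$. Given the stratum memberships, the likelihood of $k$ labeled observations from one stratum is a polynomial in $y$ of degree at most $k$. The mixtures thus agree on the event that each of the first $K-1$ strata has fewer than $L$ labels. Their total variation distance is at most
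$$
K(np)^L/L!\le K(enp/L)^L=2^{-L}\to0.
$$

The Fourier series of the Poisson kernel gives
$$
\frac1y=r^{-1/2}\Big\{1+2\sum_{k\ge1}(-1)^ke^{-\tau k}\cos(k\phi)\Big\}.
$$
The two means of $1/y$ therefore differ by $2r^{-1/2}e^{-\tau L}$. Let $\delta_j$ be the mean of $\Delta$ under $\Pi_j$. Then
$$
|\delta_1-\delta_0|\ge cKpe^{-\tau L}\ge c\,\frac Kn\,Le^{-\Lambda/L-\tau L}\ge c\,\frac{K\gamma_K}n.
$$
The prior standard deviation of $\Delta$ is at most $p\sqrt K$. Its ratio to the gap is at most $Ce^{\tau L}/\sqrt K\to0$. ∎

**Lemma 5.** *For all seven metrics, a gap $c\min\{1,K/(\bar N\ell)\}$ is hidden.*

*Proof.* Put $\alpha=1/(128\bar N\ell)$ and $K'=\min(K-1,\lfloor1/\alpha\rfloor)$. Let $f$ be the probability density on $\mathbb R$ proportional to $\{\sin(t/4)/t\}^4$. It has a finite second moment. Its Fourier transform is a multiple of the fourfold convolution of the indicator of $[-1/4,1/4]$, so it is nonnegative and supported on $[-1,1]$.

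**The priors.** Independently for $z\le K'$, draw $t_z\sim f$ and a sign $\xi_z\in\{-1,1\}$, with $\mathbb E(\xi_z\mid t_z)=(-1)^j\cos(2t_z)$ under $\Pi_j$. Define a finite measure by giving cell $(0,z)$ mass $\alpha(1+t_z^2)$ and cell $(1,z)$ mass $\alpha(2+t_z^2)$. Add one stratum whose two cells each have mass $1/2$.

Within every cell, let $D\sim\mathrm{Bernoulli}(1/2)$, and let the event $\{Y=D\}$ have probability $q$ independently of $D$. Take
$$
q=\frac12+\frac{\xi_z}{4(1+t_z^2)}
$$
in the cells $(0,z)$ with $z\le K'$, and $q=1/2$ elsewhere. After normalization this measure belongs to $\mathcal P_K$.

**Separation.** Each metric equals $q$ or $1-q$. Up to a fixed sign,
$$
\Delta=\frac{(\alpha/4)\sum_{z\le K'}\xi_z\{2+(1+t_z^2)^{-1}\}}{1+\alpha\sum_{z\le K'}(3+2t_z^2)}.
$$
We have $\int\cos(2t)f(t)\,dt=0$. Also
$$
\beta_1:=\frac14\int\frac{\cos(2t)f(t)}{1+t^2}\,dt>0,
$$
because the Fourier transform of $f$ is nonnegative and that of $(1+t^2)^{-1}$ is strictly positive. Put $\beta_2=\int(3+2t^2)f(t)\,dt$. The law of large numbers gives property 2 with, up to the same sign,
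$$
\delta_j=(-1)^j\frac{\beta_1K'\alpha}{1+\beta_2K'\alpha}.
$$
Since $K'\alpha\le1$, the gap has the claimed size.

**Total variation.** Give the statistician labeled and unlabeled Poisson samples whose intensities are $2n$ and $2\bar N$ times the unnormalized measure. That measure has mass at least one. Except with probability $Ce^{-cn}$, these samples contain the required $n$ and $N$ independent observations from the normalized law. It therefore suffices to compare the Poisson mixtures, in which the strata are independent.

In one stratum, let $Q_{t,\xi}(x)$ be the probability of the vector $x$ of labeled counts of $(A,D,Y)$ and unlabeled counts of $(A,D)$. The two mixtures differ at $x$ by
$$
\operatorname{Re}\int_{\mathbb R}e^{2it}f(t)\{Q_{t,1}(x)-Q_{t,-1}(x)\}\,dt.\tag{S9}
$$
This is zero if $x$ contains no labeled observation, since neither the unlabeled intensities nor the total labeled intensity depends on $\xi$.

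Every intensity has the form $\lambda_k(t)=a_k+b_kt^2$, with $a_k,b_k\ge0$ and $0<\sum_kb_k\le8\bar N\alpha$. The integrand in (S9) is entire and has Gaussian decay in horizontal strips. We may therefore move the contour to $\omega=t+is$, where $s=4\ell$.

On this line, $|\lambda_k|-\operatorname{Re}\lambda_k\le2b_ks^2$. Summing over count vectors with at least one labeled observation gives
$$
\begin{aligned}
\sum_x|Q_{\omega,\xi}(x)|
&=\exp\Big\{\sum_k(|\lambda_k|-\operatorname{Re}\lambda_k)\Big\}\Big\{1-\exp\Big(-\sum_{k\text{ labeled}}|\lambda_k|\Big)\Big\}\\
&\le e^{16\bar N\alpha s^2}\,2n\alpha(3+2|\omega|^2).
\end{aligned}
$$
Also $|e^{2i\omega}f(\omega)|\le Ce^{-s}|\omega|^{-4}$. The total variation distance in one stratum is thus at most
$$
Cn\alpha\exp(-s+16\bar N\alpha s^2)=C\alpha/n.
$$
The sum over the $K'\le1/\alpha$ strata is at most $C/n$, which proves property 1. ∎

### S2.4 Proof of Theorem 2

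For the upper bound, take $\hat m=m=0$. The linear part of (5) has variance at most $C/n$. Apply Theorem 1 and truncate the estimator to $[-1,1]$.

For the lower bound, an estimator defines a test between $\Pi_0$ and $\Pi_1$ by choosing the nearer of $\delta_0,\delta_1$. If a gap $d$ is hidden, the two error probabilities sum to at least $1-o(1)$. By property 2, the estimation error then exceeds $d/4$ with probability at least $1/2-o(1)$ under one prior. Lemmas 4 and 5 thus give the lower bound $c\min(1,R)$ once $n$ and $K$ exceed a constant. For smaller $K$ we have $R\le C/n$, so it remains only to prove the bound $cn^{-1/2}$.

Use a single stratum with equal group sizes and the cell laws from Lemma 5. Take $q=1/2$ in group 1, and $q=1/2$ or $q=1/2+n^{-1/2}/8$ in group 0. The two distributions have the same law of $(S,\mathbf W,A,Z)$, and their disparities differ by $n^{-1/2}/8$. The Kullback–Leibler divergence of the second data law from the first is at most $1/16$. Pinsker's inequality and the same testing argument give the bound.

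This construction and that of Lemma 4 both fix the law of $(S,\mathbf W,A,Z)$, which proves the last assertion. ∎

### S2.5 Proof of Corollary 1

For $\tau<\infty$, put $K_2=\sqrt{n/\ell}\,e^{\sqrt{2\tau\ell}}$. Then $1+\log K_2=\ell/2+O(\sqrt\ell)$, so $K_2\gamma_{K_2}\asymp\sqrt n$. The derivative of $\log(K\gamma_K)$ with respect to $\log K$ tends to one. It follows, for both types of metric, that
$$
\sqrt nR\to0\iff K=o(K^*),\qquad \sqrt nR=O(1)\iff K=O(K^*).\tag{S10}
$$
If $\tau<\infty$, then $K^*=o(n)$. The restriction $K\le n$ is thus automatic for the upper bounds when $n$ is large. For the lower bounds we may replace $K$ by $\min(K,n)$, since the classes $\mathcal P_K$ are nested. Part (c) now follows from Theorem 2.

**Part (a).** Theorem 1 and (S10) give the statements about the remainder. After multiplication by $\sqrt n$, the linear part of (5) is a sum of independent centered terms bounded by $C/\sqrt n$, with total variance $\sigma^2\le C$. Lindeberg's theorem applies.

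The bound on (S8) gives
$$
\mathbb E(\hat\zeta-\zeta)^2+(n/\bar N)\,\mathbb E(\hat\chi-\chi)^2\to0.
$$
Replacing $\hat\zeta_i,\hat\chi_i$ by $\zeta_i,\chi_i$ therefore changes $\hat\sigma^2$ by $o_p(1)$. These variables are bounded, so $\hat\sigma^2-\sigma^2\to0$ in probability. Slutsky's theorem completes the argument.

**Part (b).** Pass to a subsequence on which $K/K^*$ is bounded away from zero. Then $K\to\infty$. By (S10) and Lemmas 4 and 5, a gap $4x/\sqrt n$ is hidden for some fixed $x>0$.

Suppose that $\tilde\Delta$ satisfies (5) with a uniformly negligible remainder. Along any sequence of distributions, every subsequential limit of $\sqrt n(\tilde\Delta-\Delta)$ is a centered normal law, possibly degenerate, with variance at most $C$. Hence, for either sign,
$$
\liminf_n\inf_{P\in\mathcal P_K}P\{\pm\sqrt n(\tilde\Delta-\Delta)\le x\}>\tfrac12.
$$
Together with property 2, this shows that the test choosing the $\delta_j$ nearer to $\tilde\Delta$ has error probabilities whose sum stays below one by a fixed amount. This contradicts property 1. ∎
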